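\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{oldthm}{Theorem}
\renewcommand{\theoldthm}{\Alph{oldthm}}
\numberwithin{equation}{section}
\def\E{\mathbb{E}}
\def\C{\mathbb{C}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}
\def\dist{\operatorname{dist}}

\begin{document}

\title[Partial Maxima of Spectral Radii]{Partial Maxima of Spectral Radii of Non-Self-Adjoint Gaussian Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $M_n$ be the largest spectral radius among $n$ independent copies of a centered Gaussian element of a Banach algebra, and let $\rho$ be the largest spectral radius on its Cameron--Martin unit ball. We prove that $M_n/\sqrt{2\log n}\to\rho$ almost surely. If $\rho>0$, then $M_n$ minus its median tends to zero in probability, and if the law is also circular, the convergence is almost sure and there is a Gumbel limit. For circular laws on compact operators, $M_n-\rho\sqrt{2\log n}\to0$ almost surely. Neither circularity nor compactness can be dropped from this last statement.
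\end{abstract}

\maketitle

\section{Introduction}

The largest member of a Gaussian sample is very nearly deterministic. For real stationary sequences this is the content of the laws of large numbers of Berman \cite{berman} and Pickands \cite{pickands}. For norms of independent Banach-valued vectors it goes back to Talagrand \cite{talagrand} and Goodman \cite{goodman}. Kuelbs and Zinn \cite{KZ} treated dependent vectors and the Banach-valued Ornstein--Uhlenbeck process, and deduced a result on random operators which is our starting point.

\medskip
{\bf Notation}: We write $Lx=\max\{\log x,1\}$. The spectrum of $x$ is $\sigma(x)$ and its spectral radius is $r(x)$. The unit ball of the Hilbert space generating a centered Gaussian measure $\gamma$ is $K$. For i.i.d.\ $A,A_1,A_2,\dots$ with law $\gamma$ we put
\[
M_n=\max_{1\le k\le n}r(A_k),\qquad S_n=A_1+\dots+A_n .
\]

\begin{oldthm}[{\cite[Corollary 4.2]{KZ}}]\label{KZthm}
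Let $\gamma\ne\delta_0$ be a centered Gaussian measure on a separable real Banach space of bounded self-adjoint operators with the operator norm, and let $\Gamma=\sup_{h\in K}\|h\|$. Then, almost surely,
\[
M_n-\Gamma\sqrt{2Ln}\to0\quad\text{and}\quad \max_{k\le n}\frac{r(S_k)}{\sqrt k}-\Gamma\sqrt{2LLn}\to0 .
\]
\end{oldthm}

We ask what becomes of Theorem \ref{KZthm} when the operators are not self-adjoint. Its proof uses $r(x)=\|x\|$, together with the fact that $A_n$ lies within $o(1)$ of $\sqrt{2Ln}\,K$. In general $r$ is not convex, and it is not locally Lipschitz even on $2\times2$ matrices. In infinite dimensions it can be discontinuous, as Kakutani showed, and this can happen along a straight line \cite{muller}. What remains is the following (see \cite[Section 3.4]{aupetit}); the second assertion is due to Vesentini \cite{vesentini}.

\begin{oldthm}\label{ves}
In a complex Banach algebra, $\sigma$ and $r$ are upper semicontinuous. If $F$ is a holomorphic function of one variable with values in the algebra, then $\log r(F)$ is subharmonic.
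\end{oldthm}

The constant that replaces $\Gamma$ is $\rho=\max_{h\in K}r(h)$, and the answer has three parts. First, $M_n/\sqrt{2Ln}\to\rho$ almost surely in every Banach algebra, and if $\rho>0$ then $M_n$ is within $o(1)$ of its median in probability. Second, if $\rho>0$ and $\gamma$ is circular, meaning that $iA$ has the same law as $A$, then $M_n$ has Gumbel fluctuations about its median, on the same scale as for scalar Gaussian variables. Third, the centerings of Theorem \ref{KZthm}, with $\rho$ for $\Gamma$, are correct for circular measures on compact operators. If either of these two hypotheses is dropped, $M_n-\rho\sqrt{2Ln}$ can tend to infinity faster than $(Ln)^{1/2-\eps}$.

For norms, regularity of Gaussian tails comes from convexity, through Ehrhard's inequality \cite{ehrhard}. For continuous functionals, first order limits follow from the clustering theorem of Carmona and K\^ono \cite{CK}. Finer tail estimates are known for functionals that are smooth near their maximizers; see \cite{HKP} in finite dimensions, and \cite{ER,bolthausen} for the Laplace method in infinite dimensions. None of these hypotheses is available for $r$ in general. The Gumbel limit of Rider \cite{rider} and the recent large deviation theorems for spectral radii in \cite{XZ,BLO,han} concern particular ensembles whose dimension grows. Here one law, with arbitrary covariance, is held fixed.

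Section \ref{general} contains the results that hold for all Gaussian measures, including a limit shape for the spectra. The tool is an inequality of Beurling, used along lines much as the Remez inequality is used in \cite{NSV}. Section \ref{circular} gives the Gumbel limit. Section \ref{compact} treats compact operators, including their partial sums and Ornstein--Uhlenbeck processes, and then gives the counterexamples.

Section \ref{laplace} proves the estimate on which the compact case depends. It bounds a Gaussian Laplace integral whose phase is the largest real part of a root of a polynomial, with no assumption on multiplicities or on degeneracy of the maxima.

\section{Laws of Large Numbers for Spectra}\label{general}

Let $\mathfrak A$ be a complex Banach algebra with unit, and let $\gamma$ be a centered Gaussian measure on a separable closed real subspace of $\mathfrak A$. Its generating (Cameron--Martin) Hilbert space $H$ has real inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|_\gamma$. The closure $E$ of $H$ is the support of $\gamma$. Put $I(x)=|x|_\gamma^2/2$ on $H$ and $I=\infty$ elsewhere. The letters $c,C$ denote positive constants which may change from line to line.

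We use the following standard facts \cite{bogachev}. The sets $\{I\le a\}$ are compact. If $F$ is closed and $a<\inf_FI$, then
\begin{equation}\label{ldp}
P(A/t\in F)\le Ce^{-at^2},\qquad t\ge1 .
\end{equation}
If $h\in H$ and $\langle h,\cdot\rangle$ extends to a continuous functional $f$ on $E$, then for Borel $G\ge0$
\begin{equation}\label{cm}
\E\, G(A/t)=\E\big[G(h+A/t)\,e^{-t^2(I(h)+f(A/t))}\big].
\end{equation}

Such vectors $h$ are dense in $H$. Let $E_0$ be spanned by finitely many of them, let $H_1=H\ominus E_0$, and let $E_1$ be the closure of $H_1$. Then $E=E_0\oplus E_1$ with bounded projections. Accordingly $A=A'+A''$, where $A'$ is standard Gaussian on $E_0$, and $A''$ is independent of $A'$ and generated by $H_1$. We call this a \emph{splitting}. By enlarging $E_0$ we can make
\[
\tau=\sup\{\|v\|:v\in H_1,\ |v|_\gamma\le1\}
\]
as small as we please, and $\E\exp(a\|A''\|^2)<\infty$ whenever $2a\tau^2<1$. The decomposition of $A$ into independent parts exists for every finite dimensional $E_0\subset H$.

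Since $K$ is compact, Theorem \ref{ves} shows that
\[
\mathcal S=\bigcup_{h\in K}\sigma(h)
\]
is compact and that $\rho=\max_Kr$ is attained. We write $\Psi(t)=P(r(A)>t)$, and $b_n$ denotes any median of $M_n$.

\begin{thm}\label{first}
With probability one,
\begin{equation}\label{shape}
\frac1{\sqrt{2Ln}}\bigcup_{k\le n}\sigma(A_k)\longrightarrow\mathcal S
\end{equation}
in the Hausdorff metric, and hence $M_n/\sqrt{2Ln}\to\rho$. If $\rho>0$, then
\begin{equation}\label{logtail}
\lim_{t\to\infty}t^{-2}\log\Psi(t)=-\frac1{2\rho^2}.
\end{equation}
\end{thm}

\begin{thm}\label{weak}
If $\rho>0$, then $\Psi(t+\delta)/\Psi(t)\to0$ as $t\to\infty$ for every $\delta>0$, and $M_n-b_n\to0$ in probability.
\end{thm}

The next lemma takes the place of continuity in both proofs.

\begin{lem}\label{beur}
Let $F$ be $\mathfrak A$-valued and holomorphic near $\{|z|\le R\}$, with $r(F)\le M$ on this disc. Let $0<\mu<r(F(0))$ and $D=\{s\in(0,R):r(F(s))<\mu\}$. Then
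\[
\log\frac M\mu\ \ge\ \frac12\exp\Big(\frac12\int_D\frac{ds}s\Big)\log\frac{r(F(0))}\mu .
\]
\end{lem}

\begin{proof}
For $\mathfrak A=\C$ this is a case of Beurling's inequality \cite[p.~96]{beurling}; see \cite[(2.2)]{RS} with inner radius zero. In general put $u_k=\|F^{2^k}\|^{2^{-k}}$. Apply the scalar case to $\ell(F^{2^k})$, where $\ell$ is a norming functional for $F(0)^{2^k}$. This gives the inequality with $u_k$ in place of $r(F)$ and $\max u_k$ in place of $M$. The $u_k$ are continuous and decrease to $r(F)$. Hence their maxima on the disc decrease to that of $r(F)$, and the sets $\{u_k<\mu\}\cap(0,R)$ increase to $D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{first}]
By \eqref{ldp} and the Borel--Cantelli lemma, $\dist(A_k/\sqrt{2Lk},K)\to0$ a.s. Since $K$ is convex and contains $0$, also $\max_{k\le n}\dist(A_k/\sqrt{2Ln},K)\to0$. By upper semicontinuity, the left side of \eqref{shape} eventually lies in any given neighborhood of $\mathcal S$.

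Conversely, $0$ is the limit of $\sigma(A_1)/\sqrt{2Ln}$, so let $\lambda\in\mathcal S\setminus\{0\}$. Moving outward along the ray through $\lambda$, we can write $\lambda=a\lambda_0$ with $0<a\le1$, $\lambda_0\in\partial\sigma(h)$ and $|h|_\gamma=1$. Fix $0<\eta<1/2$ and choose $\zeta\notin\sigma(h)$ with $|\zeta-\lambda_0|<\eta$. For each $y\in E$ the function $F(z)=(h+zy-\zeta)^{-1}$ is holomorphic near $0$, and $r(F(z))=1/\dist(\zeta,\sigma(h+zy))$. Lemma \ref{beur} with $\mu=1/\eta$ shows that
\[
D_y=\{s>1:\dist(\lambda_0,\sigma(h+y/s))>2\eta\}
\]
satisfies $\int_{D_y}ds/s<\infty$. So for large $t$ at least half of the interval $[(1-2\eta)at,(1-\eta)at]$ lies outside $D_y$. For $s$ in that part of the interval, $\sigma((sh+y)/t)$ has a point within $2\eta(1+\rho)$ of $\lambda$.

Write $A=gh+A''$ with $g$ standard normal and independent of $A''$. Conditioning on $A''$ and using Fatou's lemma, we get
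\begin{equation}\label{hit}
P\big(\dist(\lambda,\sigma(A/t))\le2\eta(1+\rho)\big)\ge e^{-(1-\eta)^2t^2/2}
\end{equation}
for large $t$. When $t=\sqrt{2Ln}$, the probability that this event fails for all of $A_1,\dots,A_n$ is at most $\exp(-n^\eta)$, which is summable. Using countably many $\lambda$ and $\eta$ gives \eqref{shape}.

The lower bound in \eqref{logtail} follows from \eqref{hit} with $|\lambda|=\rho$. The upper bound is \eqref{ldp} for the closed set $\{r\ge1\}$.
\end{proof}

The following reduction will be used again in Section \ref{circular}. Suppose $\rho=1$ and $0<\eps<1/10$. Choose $\eta>0$ so that $r(x)\le1+\eps$ for all $x\in\mathfrak A$ with $\dist(x,K)\le\eta$. Take a splitting with $\tau\le\eta/8$ and $N=\dim_\R E_0\ge1$. Write $A'=R\Theta$ with $R=|A'|_\gamma$, so that $R,\Theta,A''$ are independent, and put
\[
\Omega_t=\{R\le(1+\eps)t,\ \|A''\|\le\eta t/2\}.
\]

\begin{lem}\label{local}
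There is $a>1/2$ with $P(\Omega_t^c)\le Ce^{-at^2}$ for $t\ge1$. If $\theta\in K$ and $\|y\|\le\eta t/2$, then
\begin{equation}\label{growth}
r(z\theta+y)\le(1+\eps)\max\{|z|,t/2\},\qquad z\in\C .
\end{equation}
In particular $R\ge t/(1+\eps)$ on $\Omega_t\cap\{r(A)>t\}$.
\end{lem}

\begin{proof}
The first claim is \eqref{ldp} for $A'$ and $A''$. For the second, divide $z\theta+y$ by the number with the argument of $z$ and modulus $\max\{|z|,t/2\}$. The quotient is within $\eta$ of $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{weak}]
By scaling, assume $\rho=1$. Let $t$ be large, and condition on $\Theta=\theta$ and $A''=y$, where $\|y\|\le\eta t/2$. Suppose that $0\le s\le(1+\eps)t$ and $r(s\theta+y)>t+\delta$. Then $s\ge t/(1+\eps)$. By \eqref{growth}, Lemma \ref{beur} applies to $F(z)=(s-z)\theta+y$ on $|z|\le\eps t$, with $M=e^{3\eps}t$ and $\mu=t$. If $\kappa$ is the Lebesgue measure of $(0,\eps t)\setminus D$, then $\int_Ddu/u\ge\log(\eps t/\kappa)$. Therefore
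\[
3\eps\ge\frac12\Big(\frac{\eps t}\kappa\Big)^{1/2}\frac\delta{2t},
\qquad\text{that is,}\qquad \kappa\ge\frac{\delta^2}{144\,\eps t}.
\]
The density $f(u)=cu^{N-1}e^{-u^2/2}$ of $R$ decreases on $[t/2,\infty)$, and $P(R\ge s)\le2f(s)/t$. Hence
\[
P(r(R\theta+y)\ge t)\ge\kappa f(s)\ge\frac{\delta^2}{288\,\eps}\,P(R\ge s).
\]
Let $s$ tend to the infimum of its possible values, and then integrate over $\theta$ and $y$. This gives
\[
\Psi(t+\delta)\le288\,\eps\delta^{-2}P(r(A)\ge t)+P(\Omega_t^c).
\]
The last term is $o(\Psi(t))$ by \eqref{logtail}. Since $\eps$ and $\delta$ are arbitrary, the first assertion follows.

Now $b_n\to\infty$, and the definition of a median gives $n\Psi(b_n)\le\log2$ and $n\Psi(b_n-\delta/2)\ge1/2$. Thus $n\Psi(b_n+\delta)\to0$ and $n\Psi(b_n-\delta)\to\infty$, which is the second assertion.
\end{proof}

\section{A Gumbel Limit for Circular Measures}\label{circular}

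\begin{defn}
The measure $\gamma$ is circular if $iA$ has law $\gamma$.
\end{defn}

In this case $e^{i\theta}A$ has law $\gamma$ for all real $\theta$, and $E$ and $H$ are complex spaces. We then always take $E_0$ to be a complex subspace, so that $A'$ and $A''$ are circular. Circular vectors are the convergent sums $\sum_j\xi_jx_j$ with $x_j\in\mathfrak A$ and independent complex Gaussian $\xi_j$. Here and below a \emph{complex Gaussian} variable has independent standard normal real and imaginary parts, so that $P(|\xi|>t)=e^{-t^2/2}$.

\begin{thm}\label{gumbel}
Let $\gamma$ be circular with $\rho>0$. Then for every $x\in\R$
\begin{gather}
\lim_{t\to\infty}\Psi(t+\rho^2x/t)/\Psi(t)=e^{-x},\label{ratio}\\
\lim_{n\to\infty}P\big(\rho^{-1}\sqrt{2Ln}\,(M_n-b_n)\le x\big)=\exp(-e^{-x}\log2).\label{gum}
\end{gather}
Moreover, $M_n-b_n\to0$ with probability one.
\end{thm}

\begin{rem}
Without circularity \eqref{gum} can fail; see Theorem \ref{examples}(c). We do not know whether the convergence in Theorem \ref{weak} is always almost sure.
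\end{rem}

\begin{proof}[Proof of Theorem \ref{gumbel}]
Dilates of $\gamma$ are mutually singular in infinite dimensions. We shall use convexity to trade a dilation of $A''$ for a much smaller dilation of $A'$. Assume $\rho=1$, keep the notation of Lemma \ref{local}, and define
\[
G_t(\alpha,\beta)=\E\log^+\frac{r(e^\alpha A'+e^\beta A'')}t,\qquad
G(t)=G_t(0,0)=\int_t^\infty\Psi(u)\frac{du}u .
\]
By Theorem \ref{ves}, $(z,w)\mapsto\log^+r(zx+wy)$ is plurisubharmonic on $\C^2$ for $x,y\in\mathfrak A$. Its mean over the torus $|z|=e^\alpha$, $|w|=e^\beta$ is therefore convex in $(\alpha,\beta)$ and nondecreasing in each variable \cite[Chapter I, \S5]{demailly}. Since $A'$ and $A''$ are independent and circular, $G_t$ has the same two properties.

Each point of the generating unit ball of $e^{-2\eps}A'+eA''$ is $e^{-2\eps}$ times a point within $e^{1+2\eps}\tau\le\eta$ of $K$. Its spectral radius is thus at most $e^{-2\eps}(1+\eps)<1$. Comparing \eqref{ldp} for this vector with \eqref{logtail}, we find that $G_t(-2\eps,1)\le G(t)$ for large $t$. Convexity and monotonicity now give
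\begin{equation}\label{trade}
G_t(-2\eps s,s)\le G(t)\le G_t(0,s),\qquad0\le s\le1 .
\end{equation}

Fix $x>0$, and put $s=x/t^2$ and $t'=te^{-s}$. Let $Q_t$ be the probability with density $\log^+(r(A)/t')/G(t')$ with respect to $P$. Changing variables in $E_0$, we have
\begin{equation}\label{change}
\frac{G_t(s-u,s)}{G(t')}=\int\exp\big(Nu-(e^{2u}-1)R^2/2\big)\,dQ_t .
\end{equation}
By H\"older's inequality with a large exponent, Lemma \ref{local} and \eqref{logtail}, we have $Q_t(\Omega_{t'}^c)\to0$. Hence $(1+\eps)^{-1}\le R/t'\le1+\eps$ with $Q_t$-probability tending to one. Use \eqref{change} with $u=s$ and with $u=(1+2\eps)s$; in both cases the integrand is bounded. By \eqref{trade}, every limit point of $G(t)/G(t')$ lies between
\[
\exp\big(-x(1+2\eps)(1+\eps)^2\big)\quad\text{and}\quad\exp\big(-x(1+\eps)^{-2}\big).
\]
Since $\eps$ is arbitrary,
\begin{equation}\label{Gratio}
G(te^{-x/t^2})/G(t)\to e^x .
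\end{equation}
By monotonicity the convergence is locally uniform in $x>0$. It extends to $x<0$ on exchanging the roles of $t$ and $te^{-x/t^2}$.

The left side of \eqref{Gratio} is convex in $x$, and its left derivative is $\Psi(te^{-x/t^2})/(t^2G(t))$. These derivatives must converge to $e^x$. Dividing by the case $x=0$ and using monotonicity gives \eqref{ratio}, locally uniformly in $x$. In particular $\Psi(t-)/\Psi(t)\to1$, so $n\Psi(b_n)\to\log2$. Since $b_n\sim\sqrt{2Ln}$ by Theorem \ref{first}, \eqref{gum} follows.

Iterating \eqref{ratio} gives $\Psi(t+\delta)\le e^{-\delta t/2}\Psi(t)$ for fixed $\delta>0$ and large $t$. Hence $P(|M_n-b_n|>\delta)\le C\exp(-c\sqrt{Ln})$, which is summable along $n=2^j$. The same inequality and $n\Psi(b_n)\to\log2$ show that $b_n-b_{2^j}\to0$ uniformly for $2^j\le n\le2^{j+1}$. As $M_n$ is nondecreasing, $M_n-b_n\to0$ a.s.
\end{proof}

\section{Strong Laws for Compact Operators, and Examples}\label{compact}

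Now let $\mathfrak A$ be the algebra of bounded operators on a complex Banach space. Let $W$ be the sample continuous Brownian motion in $E$ for which $W(1)$ has law $\gamma$. As in \cite{KZ}, let $Y(t)=e^{-t/2}W(e^t)$ be the associated stationary Ornstein--Uhlenbeck process.

\begin{thm}\label{main}
Let $\gamma$ be circular and carried by compact operators, with $\rho>0$. There are $c>0$ and $d<\infty$, depending on $\gamma$, such that
\begin{equation}\label{tail}
ce^{-t^2/2}\le P(r(A)>\rho t)\le(2t)^de^{-t^2/2},\qquad t\ge1 .
\end{equation}
With probability one,
\begin{gather}
M_n-\rho\sqrt{2Ln}=O\big(LLn/\sqrt{Ln}\big),\label{iid}\\
\lim_{n\to\infty}\Big[\max_{k\le n}\frac{r(S_k)}{\sqrt k}-\rho\sqrt{2LLn}\Big]=0,\label{sums}\\
\lim_{T\to\infty}\Big[\sup_{0\le t\le T}r(Y(t))-\rho\sqrt{2LT}\Big]=0.\label{ou}
\end{gather}
\end{thm}

\begin{rem}
The spectrum is continuous on compact operators \cite[Section 3.4]{aupetit}. So if $\rho=0$, then $r$ vanishes on $E$ and \eqref{iid}--\eqref{ou} are trivial. The power in \eqref{tail} cannot be omitted. For an $N\times N$ matrix with independent complex Gaussian entries, $\rho=1$ and the tail has order $t^{2N-2}e^{-t^2/2}$ by \cite{kostlan}.
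\end{rem}

\begin{thm}\label{examples}
Each of the following holds for some centered Gaussian measure $\gamma$ on the operators on a separable Hilbert space, with $\rho=1$.

(a) Given $\omega_n\to0$, the measure is circular and a.s.\ $M_n\ge(1+\omega_n)\sqrt{2Ln}$ for all large $n$.

(b) Given $\eps>0$, the measure is carried by trace class operators and a.s.\ $M_n\ge\sqrt{2Ln}+(Ln)^{1/2-\eps}$ for all large $n$.

(c) The limit \eqref{gum} fails.
\end{thm}

We need one fact from perturbation theory \cite[Chapter VII, \S1]{kato}. Let $h$ be compact, and let a contour avoiding $\sigma(h)$ enclose nonzero eigenvalues of total algebraic multiplicity $m$, but not the origin. For $x$ near $h$ it encloses exactly $m$ eigenvalues of $x$, and their elementary symmetric functions are bounded and holomorphic in $x$.

\begin{proof}[Proof of Theorem \ref{main}]
Assume $\rho=1$. Proposition \ref{mgfprop} below states that
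\begin{equation}\label{mgf}
\E e^{tr(A)}\le(2t)^de^{t^2/2},\qquad t\ge1 ,
\end{equation}
and Markov's inequality gives the upper bound in \eqref{tail}.

For the lower bound, use circularity to choose $h$ with $|h|_\gamma=1$ and $1\in\sigma(h)$. For $x\in E$ near $h$, let $\mu(x)$ be the mean of the eigenvalues of $x$ near $1$. On $H$ we have $\Re\mu(x)\le r(x)\le|x|_\gamma$, with equality at $h$. So the complex linear functional $\mu'(h)$ vanishes on $H_1=H\ominus\C h$, and hence on its closure $E_1$. Thus $r(h+w)\ge1-C\|w\|^2$ for small $w\in E_1$, and after increasing $C$ this holds for all $w\in E_1$. By homogeneity,
\begin{equation}\label{below}
r(zh+w)\ge|z|-C\|w\|^2/|z|,\qquad z\ne0,\ w\in E_1 .
\end{equation}
Write $A=\xi h+A''$ with $\xi$ complex Gaussian and independent of $A''\in E_1$. For a suitable constant $a$,
\[
\Psi(t)\ge P(|\xi|>t+a/t)\,P(C\|A''\|^2\le a)\ge ce^{-t^2/2}.
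\]

By \eqref{tail}, $P(r(A_n)^2>2Ln+C\,LLn)$ is summable when $C$ is large, and so is $P(M_n^2\le2Ln-4LLn)$. This proves \eqref{iid}.

The increments of $W$ are circular, so by Theorem \ref{ves} the continuous process $\exp(ar(W(s)))$ is a submartingale for each $a>0$. Let $u\ge2$, $b=\exp(u^{-2})$ and $v=u/\sqrt b$, so that $v^2\ge u^2-1$. Doob's inequality and \eqref{mgf} give
\[
P\Big(\sup_{0\le t\le u^{-2}}r(Y(t))>u\Big)\le P\Big(\sup_{s\le b}r(W(s))>u\Big)\le e^{-v^2}\E e^{vr(A)}\le Cu^de^{-u^2/2}.
\]
By stationarity, the supremum over any unit interval exceeds $u$ with probability at most $Cu^{d+2}e^{-u^2/2}$. The Borel--Cantelli lemma shows that the upper limit in \eqref{ou} is at most zero. We may take $S_k=W(k)$, so that $S_k/\sqrt k=Y(\log k)$. It therefore remains only to show that the lower limit in \eqref{sums} is at least zero.

Write $S_k=Z_kh+S_k''$, where $(Z_k)$ is a complex Gaussian random walk independent of $(S_k'')$. By \cite[Corollary 4.1]{KZ}, applied in the Euclidean plane, $\max_{k\le n}|Z_k|/\sqrt k-\sqrt{2LLn}\to0$ a.s. Let $k_j$ be the first index attaining this maximum for $n_j=\lceil\exp e^j\rceil$. By independence $S''_{k_j}/\sqrt{k_j}$ has the law of $A''$, so its squared norm is $O(Lj)$ a.s. Now \eqref{below} gives $r(S_{k_j})/\sqrt{k_j}\ge\sqrt{2j}-o(1)$. Since $\sqrt{2LLn}-\sqrt{2j}\to0$ uniformly for $n_j\le n\le n_{j+1}$, the proof is complete.
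\end{proof}

The examples for Theorem \ref{examples} are built from \emph{cycles}. A cycle of length $k$ is an operator on an orthogonal sum $V_1\oplus\dots\oplus V_k$ that maps each $V_i$ into $V_{i+1}$, with indices mod $k$. Its norm is the largest norm of these $k$ maps, and its spectral radius is the $k$th root of that of their composite on $V_1$. Recall also that if $A$ is a series in independent standard normal coefficients, then $K$ is obtained by letting the coefficients range over the unit ball of $\ell^2$.

\subsection{A Circular Example without Compactness}
Choose integers $n_1<n_2<\cdots$ with $Ln_j\ge(j+2)^2$ and $\omega_n\le1/j$ for $n\ge n_j$. Put $c_j=1+3/j$, and take $k_j>j$ so large that
\[
(c_js)^{1-1/k_j}\,2^{-j/k_j}\ge(1+2/j)s\qquad\text{for }0\le s\le\sqrt{2Ln_{j+1}} .
\]
Let $\xi,\xi_{ji}$ be independent complex Gaussian variables. Take $N_j$ so large that the median $\beta_j$ of $\max_{i\le N_j}|\xi_{ji}|$ is at least $c_j^{k_j}$, and put
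\[
D_j=2^{-j}\beta_j^{-1}\operatorname{diag}(\xi_{j1},\dots,\xi_{jN_j}).
\]
Let $B_j$ be the cycle of length $k_j$ on copies of $\C^{N_j}$ in which one map is $D_j$ and the others are multiplication by $c_j\xi$. Since $\E\|D_j\|\le C2^{-j}$, the operator $A=\bigoplus_jB_j$ is a norm convergent circular Gaussian series. Also
\[
r(B_j)=(c_j|\xi|)^{1-1/k_j}\|D_j\|^{1/k_j}.
\]

For an element of $K$, the $j$th block has spectral radius at most $1$ and norm at most $c_j$. As $c_j\to1$, this gives $\rho\le1$. All powers of the element with $\xi=1$ and $D_j=0$ have norm at least $1$, so $\rho=1$.

For $n_j\le n<n_{j+1}$ put $s=\frac{j+1}{j+2}\sqrt{2Ln}$. If $|\xi|\ge s$ and $\|D_j\|\ge2^{-j}$, then $r(A)\ge(1+1/j)\sqrt{2Ln}$. This event has probability $\frac12e^{-s^2/2}\ge e^{\sqrt{Ln}}/(2n)$. The Borel--Cantelli lemma proves (a). \qed

\subsection{A Compact Example without Circularity}
Fix $0<\kappa<\min\{1,2\eps\}$ and an integer $m>2/\kappa$. Let $a_j=8^{-j}$. Numbers $0<\theta_j\le a_j$ will be chosen at the end, and $N_j\ge(21/\theta_j)^m$ are integers. Let $x$ have scalar coordinates $x_0,x_1,\dots$ and vector coordinates $w_j$ of length $N_j$, $j\ge1$. Define
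\begin{align*}
D(x)&=(1-x_0^2)^2+\sum_{j\ge1}\big((a_j^2+\theta_j)x_j^2-2a_jx_j^3\big),\\
\Delta(x)&=D(x)^m-\sum_{j\ge1}a_jx_j^{4m}\,\frac{w_j\cdot w_j}{N_j},
\end{align*}
where the dot product is bilinear.

\emph{The operator.} Expand $1-\Delta(x)=\sum_\alpha c_\alpha\pi_\alpha(x)$, where each $\pi_\alpha$ is either a monomial in the $x_j$ or $x_j^{4m}w_j\cdot w_j/N_j$. The degrees $k_\alpha$ lie between $2$ and $4m+2$, and $\sum_\alpha|c_\alpha|^s<\infty$ for every $s>0$. Let $B_\alpha(x)$ be a cycle of length $k_\alpha$ whose maps are the factors of $\pi_\alpha(x)$, with $w_j\cdot w_j/N_j$ represented by the column $w_j/\sqrt{N_j}$ followed by its transpose. Multiply each map by $|c_\alpha|^{1/k_\alpha}$, and one of them by the sign of $c_\alpha$. Let all the cycles share the space $V_1=\C$ and be otherwise orthogonal, and put $B(x)=\sum_\alpha B_\alpha(x)$.

This series is linear in $x$. It converges absolutely in trace norm when $x\in\ell^2$, and also a.s.\ when $x=g$ has independent real standard normal coordinates. An eigenvector for $\lambda\ne0$ is determined along each cycle by its component in $V_1$, and the remaining equation is $1=\sum_\alpha c_\alpha\pi_\alpha(x/\lambda)$. So the nonzero eigenvalues of $B(x)$ are exactly the solutions of $\Delta(x/\lambda)=0$. We take $A=B(g)$.

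\emph{The value of $\rho$.} Let $x$ be real with $\ell^2$ norm less than $1$, and let $y=e^{i\varphi}x$. We claim that
\begin{equation}\label{Dlow}
21\,|D(y)|\ge\sum_{j\ge1}\theta_jx_j^4 .
\end{equation}
Replacing $x$ by $-x$ if necessary, assume $|\varphi|\le\pi/2$. If $|\varphi|\ge\pi/3$, then $|1-y_0^2|\ge1$ and so $|D(y)|\ge1/2$. Otherwise put $v^2=\sum_{j\ge1}x_j^2\le1-x_0^2$. Then
\begin{gather*}
D(x)\ge\sum_{j\ge1}\big(x_j^2(x_j-a_j)^2+\theta_jx_j^2\big),\\
|D(y)|\ge\big|\Im\big(e^{-2i\varphi}D(y)\big)\big|=2|\sin\varphi|\,\Big|(1-x_0^4)\cos\varphi+\sum_{j\ge1}a_jx_j^3\Big|\ge\frac{v^2|\varphi|}2 .
\end{gather*}
Also $|D(y)-D(x)|\le10|\varphi|$. Hence $v^2D(x)\le21|D(y)|$, and \eqref{Dlow} follows.

By \eqref{Dlow} and the choice of $N_j$, the sum subtracted in $\Delta(y)$ has modulus at most $|D(y)|^m/8$. Moreover $D(y)\ne0$, by \eqref{Dlow} if $v\ne0$ and directly if $v=0$. Thus $\Delta(y)\ne0$, which means that $\rho\le1$. Since $\Delta$ vanishes at the unit vector with $x_0=1$, we have $\rho=1$.

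\emph{The tail.} The function $\lambda\mapsto\Delta(g/\lambda)$ is real and continuous on $(0,\infty)$ and tends to $1$ at infinity. So $\Delta(g/t)\le0$ implies $r(A)\ge t$. Fix $j$, put $u=t-t^{1-\kappa}$, and consider the event that the coordinates of $g$ satisfy
\[
\Big|g_0-u\sqrt{1-a_j^2}\Big|\le\frac1t,\quad|g_j-ua_j|\le\frac1t,\quad\frac{w_j\cdot w_j}{N_j}\ge\frac14,\quad|g_i|\le i\ \ (i\ne0,j).
\]
Its probability is at least $ct^{-2}e^{-u^2/2}$, with $c$ absolute. The polynomial $(1-x_0^2)^2+a_j^2x_j^2-2a_jx_j^3$ vanishes at $(\sqrt{1-a_j^2},a_j)$. So on this event $|D(g/t)|\le Ct^{-\kappa}$, with $C$ absolute, provided $1\le t\le1/\theta_j$. The terms subtracted in $\Delta(g/t)$ are nonnegative, and for large $t$ the $j$th is at least $a_j(a_j/2)^{4m}/(4t^2)$. Since $m\kappa>2$, there are numbers $t_j\uparrow\infty$, depending only on $j,m,\kappa$, such that
\[
P(r(A)\ge t)\ge ct^{-2}\exp\big(-(t-t^{1-\kappa})^2/2\big),\qquad t_j\le t\le1/\theta_j .
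\]
Choose $\theta_j=\min\{a_j,1/t_{j+1}\}$, so that this holds for all $t\ge t_1$. For $t=\sqrt{2Ln}+\frac12(2Ln)^{(1-\kappa)/2}$ and large $n$ it gives $nP(r(A)\ge t)\ge e^{\sqrt{Ln}}$. The Borel--Cantelli lemma proves (b). \qed

\subsection{An Example without the Gumbel Limit}
Let $g\in\R$ and $w_j\in\R^{N_j}$ be independent standard Gaussian. Put $q_j=w_j\cdot w_j/N_j$, $c_j=1+4^{-j}$ and $u_j=k_j^2$. The integers $k_j\ge j+8$ and $N_j\ge c_j^{k_j}$ will be chosen in the order $k_1,N_1,k_2,\dots$. Let $B_j$ be a cycle of length $k_j$ in which $k_j-4$ maps are multiplication by $c_jg$ on $\C$. The other four are $2^{-j}$ times the column $w_j/\sqrt{N_j}$, its transpose, the column $(w_j/\sqrt{N_j},g/u_j)$, and the row $(w_j/\sqrt{N_j},-g/u_j)$. Then
\[
r(B_j)^{k_j}=16^{-j}|c_jg|^{k_j-4}\,q_j\,|q_j-g^2/u_j^2| .
\]
As in the first example, $A=\bigoplus_jB_j$ is Gaussian with $\rho=1$.

Let $f_j(g)$ be the value of $r(B_j)$ when $q_j=1$, and let $t_j$ be its maximum on $[0,u_j]$. It is attained at $s_j=u_j(1-2/(k_j-2))^{1/2}\le u_j-k_j$. We have $t_j\le c_ju_j$, and $t_j/u_j\to c_j$ as $k_j\to\infty$.

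For $i<j$, $r(B_i)$ is at most the Euclidean norm of $(g,w_i)$. For $i>j$, we have $\|B_i\|\le\max\{c_{j+1}|g|,2^{1-i}\sqrt{q_i}\}$, and $\E e^{q_i/4}\le\sqrt2$ whatever $N_i$ is. So if $k_j$ is large, then $t_j\ge c_{j+1}u_j$ and
\[
P\Big(r\Big(\bigoplus_{i\ne j}B_i\Big)>t_j\Big)\le3e^{-u_j^2/2}.
\]

Next, $f_j(g)>t_j$ requires $|g|>u_j$. Since $f_j(s)/s$ decreases on $(0,u_j)$, we have $f_j>t_j-1/t_j$ on $(s_j(1-t_j^{-2}),s_j]$. Finally $q_j\to1$ in probability as $N_j\to\infty$. For large $N_j$ we therefore get
\[
\Psi(t_j+1/t_j)\le5e^{-u_j^2/2},\qquad\Psi(t_j-1/t_j)\ge cu_j^{-1}e^{-(u_j-k_j)^2/2}.
\]
With $n_j=\lceil e^{u_j^2/2}/u_j\rceil$ it follows that $P(|M_{n_j}-t_j|\le1/t_j)\to1$. As $t_j\sim\sqrt{2Ln_j}$ and the Gumbel law has unbounded support, this proves (c). \qed

\section{Laplace Integrals for Roots of Polynomials}\label{laplace}

In this section $X$ is a circular centered Gaussian vector whose support is a separable complex Banach space $E$. The symbols $H$, $|\cdot|_\gamma$ and $I$ refer to its law. For open $U\subset E$, let $\mathcal H(U)$ be the Banach algebra of bounded holomorphic functions on $U$. A \emph{polynomial over $U$} is a monic polynomial $p(z,x)$ in $z$, of degree $m\ge1$, with coefficients in $\mathcal H(U)$. We regard it as an element of $\mathcal H(U)^m$, and put
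\[
\phi_p(x)=\max\{\Re z:p(z,x)=0\}.
\]
We call $p$ \emph{admissible} if $\phi_p\le I$ on $U$.

\begin{thm}\label{lap}
Let $p$ be admissible over $U$, and let $F\subset U$ be closed in $E$. Then for some $d<\infty$
\[
\E\big[e^{t^2\phi_p(X/t)};\,X/t\in F\big]\le(2t)^d,\qquad t\ge1 .
\]
\end{thm}

The proof borrows two devices. One is the finite dimensional reduction used for degenerate maxima in the Laplace method \cite{ER,bolthausen}. The other is the induction by centering, rescaling and factoring that is used to study roots of polynomials, as in \cite{AKLM}. The difficulty in combining them is that admissibility gives estimates in the norm of $H$, whereas integration requires the norm of $E$. Lemma \ref{division} passes from one to the other.

\subsection{Tame Sequences}
To avoid repeated extraction of subsequences, fix a free ultrafilter on the positive integers. In this subsection and the next, limits in $n$ are taken along it. Statements about $n$, including boundedness, need only hold on one of its members.

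\begin{defn}
A sequence $(F_n)$ in a Banach space $\mathcal Y$ is tame if $F_n=F(a_n)$, where $a_n\to0$ in some $\R^k$ and $F$ is a $\mathcal Y$-valued real analytic function near $0$.
\end{defn}

Tame sequences converge, and bounded sequences in finite dimensional spaces are tame. A finite tuple of tame sequences is tame. So is the image of a tame sequence under a map that is real analytic near its limit.

\begin{lem}\label{division}
Let $(F_n)$ be tame in a complex Banach space $\mathcal Y$, and let $c_n\in\C$. Suppose that $\mathcal L\subset\mathcal Y^*$ separates points and that $(c_n\ell(F_n))$ is bounded for each $\ell\in\mathcal L$. Then $(c_nF_n)$ is tame, and in particular bounded in norm.
\end{lem}

\begin{proof}
Extend $F$ holomorphically to a neighborhood of $0$ in $\C^k$. The ring of holomorphic germs at $0$ is a Noetherian local ring; let $\mathfrak m$ be its maximal ideal. The ideal $J$ generated by $\{\ell\circ F:\ell\in\mathcal L\}$ is generated by finitely many of these germs, say $f_1,\dots,f_q$.

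Let $\ell\in\mathcal Y^*$ and $N\ge1$. The Taylor coefficients of $F$ of order less than $N$ span a finite dimensional space, on which $\ell$ agrees with a linear combination of members of $\mathcal L$. Hence $\ell\circ F\in J+\mathfrak m^N$. By Krull's intersection theorem, $\bigcap_N(J+\mathfrak m^N)=J$, so $\ell\circ F\in J$.

For large $j$, let $\mathcal B_j$ be the Hardy space $H^2$ of the polydisc of radius $1/j$, and define $T_j:\mathcal B_j^q\to\mathcal B_j$ by $T_ju=\sum_if_iu_i$. The sets
\[
\{\ell\in\mathcal Y^*:\ell\circ F=T_ju\text{ for some }u\text{ with }\|u\|\le j'\},\qquad j'=1,2,\dots,
\]
cover $\mathcal Y^*$ as $j$ and $j'$ vary. They are convex and symmetric, and they are closed by weak compactness. By Baire's theorem there is one $T=T_j$ such that $Tu=\ell\circ F$ always has a solution with $\|u\|\le C\|\ell\|$. Let $u(\ell)$ be the solution of least norm. It lies in the closure of the range of $T^*$.

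For $w\in\mathcal B_j$ we have $(u(\ell),T^*w)=(\ell\circ F,w)=\ell(y_w)$, where $y_w\in\mathcal Y$ is the mean of $F\bar w$ over the torus. Passing to norm limits, we see that for every $e\in\mathcal B_j^q$ the functional $\ell\mapsto(u(\ell),e)$ is given by an element of $\mathcal Y$ of norm at most $C\|e\|$. Let $e$ run through the normalized monomials in each component. We obtain $\mathcal Y$-valued power series $F^1,\dots,F^q$, convergent in the polydisc, with $u_i(\ell)=\ell\circ F^i$ for all $\ell$. Thus $F=\sum_if_iF^i$, and
\[
c_nF_n=\sum_ic_nf_i(a_n)\,F^i(a_n).
\]
The scalar sequences $(c_nf_i(a_n))$ are bounded, so the right side is tame.
\end{proof}

\subsection{Induction on the Degree}
Let $(p_n)$ be a tame sequence of admissible polynomials of degree $m$ over $U$, and let $t_n\ge1$. Write $\phi_n=\phi_{p_n}$ and
\[
Z_n(V)=\E\big[e^{t_n^2\phi_n(X/t_n)};\,X/t_n\in V\big].
\]
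Call a Borel set $V\subset U$ \emph{good} if $Z_n(V)\le(2t_n)^d$ for some $d$ independent of $n$.

\begin{lem}\label{induction}
Every subset of $U$ that is closed in $E$ is good.
\end{lem}

\begin{proof}
Assume the lemma for all degrees less than $m$ and all Gaussian vectors; for $m=1$ nothing is assumed. The limit $p=\lim p_n$ is admissible. Call $h\in U$ \emph{critical} if $\phi_p(h)=I(h)$ and all roots of $p(\cdot,h)$ are equal.

\medskip
\emph{Step 1. A closed set $F\subset U$ is good if each of its points has a good neighborhood.}
There is a constant $a$ with $\phi_n\le a$ on $U$. Cover the compact set $F\cap\{I\le a+1\}$ by finitely many good open sets. By \eqref{ldp}, the rest of $F$ makes a bounded contribution to $Z_n(F)$.

\medskip
\emph{Step 2. A point $h$ that is not critical has a good neighborhood.}
Suppose first that $\phi_p(h)<a<I(h)$. On a small closed ball about $h$ we have $\phi_n\le a$ and $\inf I>a$, so \eqref{ldp} applies.

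Otherwise $p(\cdot,h)$ is a product of two coprime monic polynomials of lower degree. Multiplication of monic polynomials is locally biholomorphic at a coprime pair. So over a small ball about $h$, $p_n$ is a product of two polynomials of lower degree which depend analytically on $p_n$. These form tame admissible sequences, and $\phi_n$ is the larger of the two corresponding functions. The induction hypothesis applies to a smaller closed ball.

\medskip
It remains to find a good neighborhood of a critical point $h$. Note that $h\in H$.

\medskip
\emph{Step 3. Reduction to one fiber.}
After multiplying the norm of $E$ by a constant and restricting, we may assume that $U=\{\|x-h\|<4\}$. Let $\mu_n(x)$ be the mean of the roots of $p_n(\cdot,x)$, and write
\[
p_n(\zeta+\mu_n(x),x)=\zeta^m+\sum_{j=2}^ma_{jn}(x)\zeta^{m-j}.
\]
Let $M\ge1$ bound all $|\mu_n|$ and $|a_{jn}|$ on $U$. Take a splitting $X=X'+X''$ with $\tau\le1/(4M)$ and $\tau|h|_\gamma<1/2$, and put $N=\dim_\R E_0$. Then
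\[
V=\{b+v:\ b\in E_0,\ v\in E_1,\ \|b-h\|\le1/2,\ \|v\|\le1/2\}
\]
is a neighborhood of $h$. Write $Z_n(V)$ as an integral over $b$, and let $b_n$ be a point where the integrand is at least its average. The sequence $(b_n)$ is bounded in $E_0$, hence tame, and
\begin{equation}\label{fiber}
Z_n(V)\le Ct_n^Ne^{-t_n^2I(b_n)}\,\E\big[e^{t_n^2\phi_n(b_n+X''/t_n)};\,\|X''/t_n\|\le1/2\big].
\end{equation}

By Cauchy's estimates, the gradient in $H_1$ of $v\mapsto\Re\mu_n(b_n+v)$ has norm at most $M\tau$, and Lipschitz constant at most $M\tau^2$, on the unit ball of $H_1$. It therefore has a unique fixed point $v_n$ there, and $|v_n|_\gamma\le1/4$. By the implicit function theorem $v_n$ depends real analytically on $(\mu_n,b_n)$. Thus $h_n=b_n+v_n$ is tame, $\|h_n-h\|\le1$, and
\begin{equation}\label{stationary}
\Re\mu_n'(h_n)w=\langle v_n,w\rangle=\langle h_n,w\rangle,\qquad w\in H_1 .
\end{equation}

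On $U_1=\{w\in E_1:\|w\|<2\}$ define the tame sequences
\begin{align*}
\nu_n(w)&=\mu_n(h_n+w)-\mu_n(h_n)-\mu_n'(h_n)w,\\
q_n(\zeta,w)&=\zeta^m+\sum_{j=2}^ma_{jn}(h_n+w)\zeta^{m-j}.
\end{align*}
Put
\[
\delta_n=I(h_n)-\Re\mu_n(h_n)+t_n^{-2},\qquad\chi_n=\phi_{q_n}+\Re\nu_n-\delta_n .
\]
Admissibility and \eqref{stationary} give $\delta_n\ge t_n^{-2}$ and $\chi_n\le I$ on $U_1$. Shifting by $v_n$ in \eqref{fiber}, by means of \eqref{cm}, we obtain
\begin{equation}\label{shifted}
Z_n(V)\le Ct_n^N\,\E\big[e^{t_n^2\chi_n(X''/t_n)};\,\|X''/t_n\|\le1\big].
\end{equation}

Consider the Taylor series at $h_n$ of a holomorphic function bounded by $M$ on $U$. Its term of order $k$ is at most $M(\|w\|/3)^k$ in modulus. So for $k\ge1$ the terms of order at least $k$ sum to at most $M\|w\|^k$ on $U_1$. In particular
\begin{equation}\label{nu}
|\nu_n(w)|\le M\|w\|^2\le I(w)/2 .
\end{equation}

\medskip
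\emph{Step 4. The scale of the roots.}
Define the bounded sequences
\[
s_n=\delta_n+\max\{|\zeta|:q_n(\zeta,0)=0\},\qquad\eta_n=\sqrt{s_n}\ge1/t_n .
\]
Fix $0<\kappa\le1/2$ with $\kappa\eta_n\le1$, and let $w\in H_1$ satisfy $|w|_\gamma\le\kappa\eta_n$. For complex $|\lambda|\le2$, \eqref{nu} and $\chi_n\le I$ give
\[
\phi_{q_n}(\lambda w)\le\delta_n+\tfrac32I(\lambda w)\le2s_n .
\]
So every root $\zeta$ of $q_n(\cdot,\lambda w)$ has $|3s_n-\zeta|\ge s_n$, and
\[
\lambda\mapsto\log\big|s_n^{-m}q_n(3s_n,\lambda w)\big|
\]
is harmonic and nonnegative on this disc. At $0$ it is at most $m\log4$. By Harnack's inequality it is at most $3m\log4$ at $1$. Hence all roots of $q_n(\cdot,w)$ have modulus at most $Cs_n$, and $|a_{jn}(h_n+w)|\le Cs_n^j$. It is essential here that $H_1$ is a complex space.

Let $P_{jkn}$ be the term of order $k$ in the Taylor series of $w\mapsto a_{jn}(h_n+w)$. By Cauchy's estimates,
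\[
|P_{jkn}(w)|\le C\eta_n^{2j-k}|w|_\gamma^k,\qquad w\in H_1,\ 0\le k<2j .
\]
The sequence $(P_{jkn})_n$ is tame in the Banach space of continuous $k$-homogeneous polynomials on $E_1$. Evaluations at points of the dense subspace $H_1$ separate these polynomials. By Lemma \ref{division}, $(\eta_n^{k-2j}P_{jkn})_n$ is tame for $k<2j$. In particular
\begin{equation}\label{upgrade}
|a_{jn}(h_n+w)|\le C\sum_{k<2j}\eta_n^{2j-k}\|w\|^k+M\|w\|^{2j},\qquad w\in U_1 .
\end{equation}

\medskip
\emph{Step 5. The outer region.}
Choose a constant $R>0$ so that the right side of \eqref{upgrade} is at most $2M\|w\|^{2j}$ whenever $\|w\|\ge R\eta_n$. The roots of $\zeta^m+\sum_ja_j\zeta^{m-j}$ have modulus at most $2\max_j|a_j|^{1/j}$. With \eqref{nu}, this gives $\chi_n(w)\le5M\|w\|^2$ for $R\eta_n\le\|w\|\le1$. This region contributes at most $\E\exp(5M\|X''\|^2)$ to the expectation in \eqref{shifted}, and that is finite because $10M\tau^2<1$.

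\medskip
\emph{Step 6. The inner region.}
Let $\eta=\lim\eta_n$. Put $R'=R$ if $\eta=0$, and $R'=1.1/\eta$ otherwise. Under $w=\eta_nu$, the remaining region $\|w\|\le\min\{R\eta_n,1\}$ lies in $\{\|u\|\le R'\}$. On $\tilde U=\{u\in E_1:\|u\|<3R'/2\}$ define
\begin{gather*}
\tilde q_n(\zeta,u)=s_n^{-m}q_n(s_n\zeta,\eta_nu),\qquad\tilde\nu_n(u)=\nu_n(\eta_nu)/s_n,\qquad\tilde\delta_n=\delta_n/s_n,\\
\tilde p_n(z,u)=\tilde q_n\big(z-\tilde\nu_n(u)+\tilde\delta_n,\,u\big).
\end{gather*}
The coefficients of $\tilde q_n$ are $\sum_k\eta_n^{k-2j}P_{jkn}$. The terms with $k<2j$ are tame by Step 4. The sum of the others depends analytically on $\eta_n$ and on $a_{jn}(h_n+\cdot)\in\mathcal H(U_1)$, since $3R'\eta/2<2$, so it too is tame. The same argument applies to $\tilde\nu_n$, and $0<\tilde\delta_n\le1$. Thus $(\tilde p_n)$ is tame.

Moreover $\phi_{\tilde p_n}(u)=\chi_n(\eta_nu)/s_n\le I(u)$, so $\tilde p_n$ is admissible for $X''$. With $\tilde t_n=\eta_nt_n\ge1$ we have
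\[
t_n^2\chi_n(X''/t_n)=\tilde t_n^{\,2}\,\phi_{\tilde p_n}(X''/\tilde t_n).
\]

The limit $\tilde p$ has no critical point. Indeed, suppose $u$ were one, and denote limits by dropping $n$. The roots of $\tilde q(\cdot,u)$ are equal and have sum zero, so they all vanish. By \eqref{nu},
\[
I(u)=\Re\tilde\nu(u)-\tilde\delta\le I(u)/2-\tilde\delta ,
\]
so $u=0$ and $\tilde\delta=0$. But by the definition of $s_n$, the polynomial $\tilde q(\cdot,0)$ has a root of modulus $1-\tilde\delta=1$, a contradiction.

Steps 1 and 2, applied to $X''$, $(\tilde p_n)$ and $(\tilde t_n)$, now show that the inner region contributes at most $(2\tilde t_n)^d\le(Ct_n)^d$ for some $d$. By Step 5 and \eqref{shifted}, $V$ is good. Step 1 completes the induction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lap}]
If the theorem failed, there would be $t_n\ge1$ at which the expectation exceeds $(2t_n)^n$. This contradicts Lemma \ref{induction} for the constant sequence $p_n=p$.
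\end{proof}

\subsection{Exponential Moments of the Spectral Radius}

\begin{prop}\label{mgfprop}
If $\gamma$ is circular and carried by compact operators, and $\rho=1$, then \eqref{mgf} holds for some $d<\infty$.
\end{prop}

\begin{proof}
Let $\alpha(x)=\max\{\Re z:z\in\sigma(x)\}$ and $\phi=\alpha-1/2$. These functions are continuous on $E$, and $\phi(h)\le|h|_\gamma-1/2\le I(h)$ on $H$. We first bound
\[
e^{-t^2/2}\,\E e^{t\alpha(A)}=\E e^{t^2\phi(A/t)} .
\]
Near a point where $\phi<0$, the integrand is at most $1$. If $\phi(h)\ge0$, choose $0<a<1/2$ so that the line $\Re z=a$ misses $\sigma(h)$. For $x$ near $h$, the eigenvalues of $x$ to the right of this line, each decreased by $1/2$, are the roots of a polynomial $p$ with bounded holomorphic coefficients, and $\phi_p=\phi$ there. By Theorem \ref{lap}, every point of $E$ thus has a neighborhood whose contribution is bounded by a power of $2t$.

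The covering argument of Step 1 gives such a bound for each ball $\{\|x\|\le R\}$. The complement of the ball contributes at most $\E\exp(\|A\|^2/R)$, which is finite for large $R$. Hence $\E e^{t\alpha(A)}\le(2t)^de^{t^2/2}$ for some $d$ and all $t\ge1$.

Finally let $J=\lceil4t\rceil$ and $t'=t/\cos(\pi/J)$, so that $t'^2\le t^2+1$. For every $x$ we have $tr(x)\le t'\max_{1\le j\le J}\alpha(e^{2\pi ij/J}x)$. By circularity $\E e^{tr(A)}\le J\,\E e^{t'\alpha(A)}$, and \eqref{mgf} follows with a larger $d$.
\end{proof}

\end{document}
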